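# Singular Limits and Logarithmic Convergence of a Galerkin-Based Nonparametric Maximum Likelihood Estimator for the Transdermal Transport of Alcohol

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of Galerkin approximation on the nonparametric maximum likelihood estimator for the distribution of the random parameters in a diffusion model for transdermal alcohol is studied. With $N$ linear elements, the model output is accurate to order $N^{-2}$. If each drinking episode contributes two readings, the large sample limit of the estimator inherits this accuracy, and it has a density whenever the true distribution does. Both properties are shown to fail with three or more readings. For all sufficiently large $N$, the limit is then singular, whatever the true distribution. Moreover, if the true distribution has a density bounded below on some square, the Prohorov error is at least a negative power of $\log N$, simultaneously for all sample sizes and all grids of nodes. The proofs rest on the monodromy of the eigenvalues as functions of a complex diffusivity.

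**Keywords:** Nonparametric maximum likelihood · Mixed effects model · Prohorov metric · Galerkin approximation · Propagation of smallness · Transdermal alcohol concentration

## 1 Introduction

Wearable biosensors record the ethanol that leaves the body through the skin. How this signal relates to blood or breath alcohol depends on the wearer, the device and the environment. A population model accounts for this by treating $\mathbf q=(q_1,q_2)$ as random in the system
$$
\begin{aligned}
&x_t=q_1x_{\eta\eta},\qquad 0<\eta<1,\quad t>0,\\
&q_1x_\eta(t,0)=x(t,0),\qquad q_1x_\eta(t,1)=q_2u(t),\\
&x(0,\eta)=0,\qquad y(t)=x(t,0).
\end{aligned}\tag{1}
$$
Here $u$ is the breath alcohol concentration, $y$ is the transdermal concentration, $q_1$ is a diffusivity and $q_2$ is a gain.

Asserian, Luczak and Rosen [1] estimate the distribution $P_0$ of $\mathbf q$ from $m$ drinking episodes by nonparametric maximum likelihood [9, 10]. They place the mass on $M$ nodes and replace (1) by a Galerkin system with $N$ linear elements. For fixed data, they obtain subsequential convergence as $M,N\to\infty$. Their consistency theorem concerns $m\to\infty$ in the exact model.

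We ask what the computed estimator does when data accumulate and the mesh stays fixed. Since the outputs are in error by $O(N^{-2})$, one might expect to recover a slightly distorted copy of $P_0$. We show that this is correct with two readings per episode, for $P_0$ supported away from the boundary of the parameter set (Theorem 1). With three or more readings, the limit is carried by a set of zero area (Theorem 2). No amount of data then brings the error below a power of $1/\log N$, even if $P_0$ has an analytic density (Theorem 3).

Convergence of Galerkin schemes for other estimators in this model was proved in [2, 16]. In Bayesian inverse problems with fixed data, the rate of the forward approximation passes to the posterior [7]. For Gaussian mixtures, the deconvolution inequality of Nguyen [11] yields logarithmic upper bounds. It does not say whether a particular numerical error produces such a loss for a given $P_0$.

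The closest structural results are those of Polyanskiy and Wu [12] and of Han, Shen and Wu [8]. They use complex analysis of the gradient function of the likelihood to bound the number of atoms in a Gaussian location mixture by a power of $\log m$. These bounds diverge with the sample size, whereas ours are uniform in it. The idea that an analytic optimality condition either holds identically or forces a thin support goes back to Smith [17] and, in rate distortion theory, to Rose [14]. Our main task is to exclude the first alternative on a two dimensional surface in $\mathbb R^n$, quantitatively and uniformly in $N$. The estimate we need is related to the transcendence measures of Coman and Poletsky [6] and Brudnyi [5]. For the general theory of complex Robin parameters, see [4].

The paper is organized as follows. In Section 2 we define the model and the estimator. In Section 3 we study the spectra of (1) and its approximations. In Section 4 we treat the limiting estimator for fixed $N$. Section 5 contains the propagation of smallness estimate, which is used in Section 6 to bound the rate of convergence. Section 7 contains concluding remarks.

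## 2 The Mathematical Model

Fix a sampling interval $\tau>0$ and a number of readings $n\ge2$. Let $s(t;q)$ be the output of (1) for $u\equiv1$ and $\mathbf q=(q,1)$, and put
$$\mathbf s(q)=(s(k\tau;q))_{k=1}^n,\qquad S(\mathbf q)=q_2\,\mathbf s(q_1).$$
Define $s^N,\mathbf s^N,S^N$ in the same way for the Galerkin system with linear splines on the uniform mesh of width $1/N$. As in [1], this system is integrated exactly in time, and $S^N\to S$ uniformly on compact sets.

A zero-order hold input $u=(u_0,\dots,u_{n-1})$ produces the readings $T_uS(\mathbf q)$. Here $T_u$ is the lower triangular Toeplitz matrix with first column $(u_0,u_1-u_0,\dots,u_{n-1}-u_{n-2})^T$. The episodes are independent copies $X_1,X_2,\dots$ of
$$X=(u,Y),\qquad Y=T_uS(\mathbf q)+\mathbf e .$$
The following assumptions are in force throughout.

**A1.** The law $P_0$ of $\mathbf q$ is supported in a compact rectangle $Q\subset(0,\infty)^2$ with nonempty interior.

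**A2.** The input $u$, which may be random, is bounded, and $u_0$ is bounded below by a positive constant.

**A3.** The error satisfies $\mathbf e\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$ known, and $\mathbf q,u,\mathbf e$ are independent.

By A2, both $T_u$ and $T_u^{-1}$ are bounded. The space $\mathcal P(Q)$ of probability measures on $Q$ carries the Prohorov metric
$$\rho(P,\tilde P)=\inf\{\delta>0:\ P(A)\le\tilde P(A^\delta)+\delta\ \text{ for all Borel }A\},$$
where $A^\delta$ is the $\delta$-neighborhood of $A$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $N$, $m$, the nodes or the measure being fitted.

Let $\mu_0$ be the image of $P_0$ under $S$, and let $\mu^N_P$ be the image of $P\in\mathcal P(Q)$ under $S^N$. These belong to the set $\mathcal M$ of probability measures on a fixed ball $\{z\in\mathbb R^n:|z|\le r\}$, where $r\ge1$. For $z\in\mathbb C^n$ and $\mu\in\mathcal M$, set
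$$\mathcal L(X;z)=\exp\Big\{\sigma^{-2}\big(Y^TT_uz-\tfrac12z^TT_u^TT_uz\big)\Big\},\qquad \mathcal L(X;\mu)=\int\mathcal L(X;z)\,d\mu(z).$$
Write $\mathbb E_m$ for the average over $X_1,\dots,X_m$ and $\mathbb E_\infty$ for the expectation. Given a set $Q_M\subset Q$ of $M$ nodes, the estimator of [1], with real weights, and its population counterpart are
$$\hat P^N_{m,M}\in\arg\max_{P\in\mathcal P(Q_M)}\mathbb E_m\log\mathcal L(X;\mu^N_P),\qquad P^N\in\arg\max_{P\in\mathcal P(Q)}\mathbb E_\infty\log\mathcal L(X;\mu^N_P).$$
Maximizers exist by compactness, and our results apply to every choice of them.

For $1\le m\le\infty$, the gradient function of Lindsay [9] is the entire function
$$D_{m,\mu}(z)=\mathbb E_m\frac{\mathcal L(X;z)}{\mathcal L(X;\mu)}-1 .$$
At a maximizer $P$, the derivative of the criterion toward an admissible point mass $\delta_{\mathbf q}$ is $D_{m,\mu_P^N}(S^N(\mathbf q))$. It is nonpositive, and its integral against $P$ is zero. Hence
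$$D_{m,\mu^N_P}\circ S^N=0\quad\text{on }\operatorname{supp}P.\tag{2}$$
We also put $\chi^2(\mu)=\int D_{\infty,\mu}\,d\mu_0$. This is the chi-square divergence of the true law of $X$ from its law under $\mu$.

**Lemma 1.** *(i) Almost surely, the functions $D_{m,\mu}$ are bounded on bounded sets, uniformly in $m$ and $\mu\in\mathcal M$. In addition, for a random constant $C$ and all finite $m$,*
$$\max_{i\le m}|Y_i|\le C\sqrt{\log(m+1)},\qquad |(\mathbb E_m-\mathbb E_\infty)g|\le Cm^{-1/5},$$
*where $g$ is any of the functions $\log\mathcal L(\cdot;\mu)$ or $\mathcal L(\cdot;\mu_0)/\mathcal L(\cdot;\mu)$, $\mu\in\mathcal M$.*

*(ii) For all $\mu\in\mathcal M$ and all multi-indices $\alpha$, $\ |\int z^\alpha\,d(\mu-\mu_0)|\le C\,\alpha!\,\chi(\mu)$.*

*Proof.* (i) On bounded sets, $|D_{m,\mu}|\le C\,\mathbb E_me^{C|Y|}$, so the first claim follows from the strong law. The bound on the maximum follows from Gaussian tails.

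For bounded $u$, the functions $g$ and their derivatives in $(u,Y)$ up to order $n+1$ are $O(e^{C|Y|})$, uniformly in $\mu$. After multiplication by $e^{-\delta|Y|^2}$ and a cutoff in $u$, they form a bounded subset of $H^{n+1}(\mathbb R^{2n})$. Point evaluations are uniformly bounded on this space. Thus $|(\mathbb E_m-\mathbb E_\infty)g|$ is at most a constant times the norm of the centered average of the vectors $e^{\delta|Y_i|^2}\delta_{X_i}$ in the dual Hilbert space. For small $\delta$, this norm has fourth moment $O(m^{-2})$, and the Borel–Cantelli lemma applies.

(ii) For $t\in\mathbb C^n$ with all $|t_k|\le1$, consider the statistic
$$\exp\big(t^TT_u^{-1}Y-\tfrac12\sigma^2t^TT_u^{-1}T_u^{-T}t\big).$$
Under $\mu$ it has mean $\int e^{t^Tz}d\mu$ and bounded second moment. The Cauchy–Schwarz inequality gives $|\int e^{t^Tz}d(\mu-\mu_0)|\le C\chi(\mu)$. Now apply Cauchy's estimates in $t$. ∎

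By (i), if $m,M\to\infty$ and the nodes become dense in $Q$, then almost surely every limit point of $\hat P^N_{m,M}$ is one of the measures $P^N$. We therefore call $P^N$ a *limiting estimator*. By (ii), $\chi(\mu)=0$ implies $\mu=\mu_0$.

## 3 The Parabolic System and Its Finite Dimensional Approximations

Let $\mathbf M$ and $\mathbf K$ be the mass and stiffness matrices, indexed by $0,\dots,N$. For $\mathbf q=(q,1)$ the Galerkin system is
$$\mathbf M\dot x+(q\mathbf K+e_0e_0^T)x=e_Nu,\qquad y=e_0^Tx .$$
In terms of its eigenvalues $\lambda_0<\dots<\lambda_N$ and $L^2$-normalized eigenfunctions $\phi_j$,
$$s^N(t;q)=1-\sum_jc_je^{-\lambda_jt},\qquad c_j=\phi_j(0)\phi_j(1)/\lambda_j .\tag{3}$$
The exact response $s$ has the same form with infinitely many modes. The min-max principle gives $\lambda_j\ge\pi^2j^2q$. The trace inequality gives $|c_j|\le C$ for $q$ in a compact subinterval of $(0,\infty)$. On such an interval, and for $t\ge\tau$, the modes with
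$$j>J:=\lfloor N^{1/4}\rfloor$$
therefore contribute $O(e^{-c\sqrt N})$ to (3).

To describe the remaining modes, put $\epsilon=N^{-2}$, $\theta=\sqrt{\epsilon\nu}$ and $f_0(\nu)=\sqrt\nu\tan\sqrt\nu$. Define
$$
\begin{aligned}
f_\epsilon(\nu)&=\frac{3\sin\theta}{\theta(2+\cos\theta)}f_0(\nu)=\big(1+O(\epsilon^2\nu^2)\big)f_0(\nu),\\
d_\epsilon(\nu)&=\frac{6(1-\cos\theta)}{\epsilon(2+\cos\theta)}=\nu+\frac{\epsilon\nu^2}{12}+O(\epsilon^2\nu^3).
\end{aligned}
$$
For $\psi_i=\cos((N-i)\theta)$ and $\lambda=qd_\epsilon(\nu)$, substitution gives
$$(q\mathbf K+e_0e_0^T-\lambda\mathbf M)\psi=(1-qf_\epsilon(\nu))\cos\sqrt\nu\;e_0 .$$
The matrix is symmetric and $\psi_N=1$. Hence the transfer function at $-\lambda$ is the reciprocal of the scalar on the right. For $q,\lambda>0$ the matrix is tridiagonal with nonzero off-diagonal entries, so every null vector is a multiple of $\psi$. Taking residues, we find that for large $N$ and $j\le J$,
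$$\lambda_j=qd_\epsilon(\nu_j),\qquad c_j=\frac{d_\epsilon'(\nu_j)}{\lambda_jf_\epsilon'(\nu_j)\cos\sqrt{\nu_j}},\tag{4}$$
where $\nu_j$ is the root of $f_\epsilon(\nu)=1/q$ in $(\pi^2j^2,\pi^2(j+\frac12)^2)$. With $\epsilon=0$, these formulas describe all modes of the exact model.

**Lemma 2.** *There is $R>0$ such that the following hold for all large $N$, with $I=[R+1,R+2]$.*

*(i) The functions $c_j,\lambda_j$, $j\le J$, extend holomorphically to the annulus $R<|q|<N$, and to a fixed neighborhood of any given compact subinterval of $(0,\infty)$. On these sets,*
$$|c_j(q)|\le C(1+j)^{-2},\qquad|\lambda_j(q)-\pi^2j^2q|\le C.\tag{5}$$

*(ii) For any given transposition $\varsigma$ of two nonnegative integers, there is a closed chain of discs, independent of $N$ and starting with a disc containing $I$, with the following property. The pairs $(c_j,\lambda_j)$, $j\le J$, continue along the chain, satisfy (5) there, and return permuted by $\varsigma$.*

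*(iii) For $t\in\{\tau,\dots,n\tau\}$, uniformly for $q$ in compact subintervals of $(0,\infty)$,*
$$s^N=s-\frac{1}{12qN^2}\,\partial_t(t\,\partial_ts)+O(N^{-4}).$$

*Proof.* (i) Put $\beta=1/q$. As $j\to\infty$, we have $f_\epsilon(\pi^2j^2+\xi)\to\xi/2$ locally uniformly in $\xi\in\mathbb C$, and uniformly over complex $|\epsilon|\le j^{-4}$. Given $B$, there is consequently $j_B$ such that for $j>j_B$ the root $\nu_j$ is holomorphic in $|\beta|<B$, $|\epsilon|<j^{-4}$, with
$$\nu_j=\pi^2j^2+O(\beta),\qquad|f'_\epsilon(\nu_j)\cos\sqrt{\nu_j}|\ge\tfrac14 .$$
By (4), $c_j=O(j^{-2})$ and $\lambda_j-\pi^2j^2q=O(1+|q\epsilon|j^4)$. In our range $|q\epsilon|j^4\le1$.

The finitely many other roots are covered by the implicit function theorem wherever the corresponding root of $f_0=\beta$ is simple. This is the case for $\beta>0$ and for $\beta$ near $0$. In the latter region $\nu_j=\pi^2j^2+O(\beta)$ again holds, and $\lambda_0=d_\epsilon(\nu_0)/f_\epsilon(\nu_0)$ is close to $1$. This proves (i).

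(ii) First let $\epsilon=0$. If $|\beta|<B$ and $\nu$ is a large root of $f_0(\nu)=\beta$, then $\tan\sqrt\nu=\beta/\sqrt\nu$ forces $\nu=\pi^2j^2+O(B)$ for some large $j$. Hence $\nu=\nu_j$. Over $|\beta|<B$, the map $f_0$ thus consists of the unbranched sheets $\nu_j$, $j>j_B$, together with a finite branched covering. The fiber over $0$ consists of the simple roots $\pi^2j^2$, so for large $R$ the fiber over $1/(R+1)$ is $\{\nu_j:j\ge0\}$.

The function $f_0$ satisfies
$$2\nu f_0'=\nu+f_0+f_0^2 .$$
A critical point with value $\beta$ must therefore equal $-\beta-\beta^2$. Differentiating the identity shows that $2\nu f_0''=1$ at such a point. So exactly one critical point lies over each critical value, and it is simple. The critical values form a closed discrete set, and it follows that the monodromy group is generated by transpositions.

This group is transitive, because the plane remains connected after removal of the countably many poles and preimages of critical values. A transitive group generated by transpositions contains every transposition. Choose a loop that realizes $\varsigma$ and avoids $\beta=0$ and the critical values. Along it, $\nu_j\ne0$ and $\cos\sqrt{\nu_j}\neq0$. The argument for (i), with $B$ large enough to enclose the loop, gives (5) and the same permutation for all small $\epsilon$.

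(iii) For $q$ in a compact subinterval of $(0,\infty)$, the term $c_je^{-\lambda_jt}$ is holomorphic in $|\epsilon|<c(1+j)^{-4}$ and is $O(e^{-cj^2})$ there. At $\epsilon=0$, (4) gives
$$\partial_\epsilon\nu_j=0,\qquad\partial_\epsilon\lambda_j=\frac{\lambda_j^2}{12q},\qquad\partial_\epsilon c_j=\frac{c_j\lambda_j}{12q}.$$
The remainder after the linear term in $\epsilon$ is $O(\epsilon^2(1+j)^8e^{-cj^2})$. Sum over $j\le J$ and use the bound on the higher modes. ∎

We next show that two readings determine $\mathbf q$, and that a third detects the discretization.

**Lemma 3.** *(i) The first two coordinates of $S$ form an analytic diffeomorphism of $(0,\infty)^2$ onto an open convex sector $\Sigma$. In particular, $S^{-1}$ is Lipschitz on $S(Q)$.*

*(ii) Let $n\ge3$. There is a real analytic function $W(z_1,z_2,z_3)$ on $\Sigma\times\mathbb R$ such that $W\circ S=0$ and, uniformly on $Q$,*
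$$W(S^N(\mathbf q))=N^{-2}\Delta(q_1)+O(N^{-4}).$$
*Here $\Delta$ is analytic on $(0,\infty)$ and is not identically zero.*

*Proof.* (i) The reciprocal of the exact transfer function $G$ is entire of order $1/2$. Hadamard's theorem gives $G(p)=\prod_j(1+p/\lambda_j)^{-1}$. Thus $s(\cdot;q)$ is the distribution function of a convergent sum of independent exponential variables. It is therefore positive and log-concave on $(0,\infty)$.

Since $\partial_q\lambda_j=\|\phi_j'\|^2_{L^2}\in(0,\lambda_j/q]$, the function
$$g(t)=\sum_j\frac{\partial_q\lambda_j}{\lambda_j}e^{-\lambda_jt}$$
is integrable and strictly decreasing. Logarithmic differentiation of the product gives $\partial_qG(p)/p=G(p)\hat g(p)$, where $\hat g$ is the Laplace transform. That is, $\partial_qs(t)=\int_0^tg(t-v)\,ds(v)$.

Hence $\partial_q\log s(t)$ is the mean of $g(V_t)$, where $V_t\in[0,t]$ satisfies $\Pr(V_t>v)=s(t-v)/s(t)$. By log-concavity, $V_{2\tau}$ stochastically dominates $V_\tau$, and their laws differ. So $\varrho(q)=s(2\tau;q)/s(\tau;q)$ has a strictly negative derivative. The inverse map is $q_1=\varrho^{-1}(z_2/z_1)$, $q_2=z_1/s(\tau;q_1)$.

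(ii) Define $\Gamma$ by $s(3\tau;q)/s(\tau;q)=\Gamma(\varrho(q))$, and let $W=z_3/z_1-\Gamma(z_2/z_1)$. Lemma 2(iii) gives the expansion. The gradient of $W$ is nonzero and normal to the surface parametrized by $S$. Hence $\Delta(q)\ne0$ exactly when the three functions
$$s,\qquad q^2\partial_qs,\qquad\partial_t(t\partial_ts)$$
are linearly independent on $\{\tau,2\tau,3\tau\}$.

As $q\to\infty$, the modes $j\ge1$ and their derivatives are exponentially small, and (4) gives
$$\lambda_0=1-\frac1{3q}+O(q^{-2}),\qquad c_0=1+\frac1{6q}+O(q^{-2}).$$
These are convergent expansions in $1/q$. The three functions therefore tend to
$$1-e^{-t},\qquad\tfrac16(1+2t)e^{-t},\qquad(1-t)e^{-t}.$$
The limits span the same space as $1,e^{-t},te^{-t}$, and a nonzero element of that space has at most two real zeros. Thus $\Delta(q)\neq0$ for large $q$. ∎

## 4 Absolute Continuity and Singularity of the Limiting Estimator

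With two readings, a small change of parameters absorbs the discretization error.

**Theorem 1.** *Let $n=2$, and let $P_0$ be supported in the interior of $Q$. For all large $N$, every limiting estimator satisfies $\rho(P^N,P_0)\le CN^{-2}$. If $P_0$ is absolutely continuous, so is $P^N$.*

*Proof.* Let $\mathbf q^0\in\operatorname{supp}P_0$. By Lemmas 2(iii) and 3(i), the map
$$\mathbf q\mapsto S^{-1}\big(S(\mathbf q^0)+S(\mathbf q)-S^N(\mathbf q)\big)$$
sends a closed disc of radius $CN^{-2}$ about $\mathbf q^0$ into itself. Brouwer's theorem gives $S(\mathbf q^0)\in S^N(Q)$. Thus $\operatorname{supp}\mu_0\subset S^N(Q)$, and some $P\in\mathcal P(Q)$ has $\mu_P^N=\mu_0$.

Every maximizer then reproduces the true law of $X$, so $\mu^N_{P^N}=\mu_0$. If $\mathbf q\sim P^N$, the point $S^{-1}(S^N(\mathbf q))$ has law $P_0$ and lies within $CN^{-2}$ of $\mathbf q$. This proves the bound.

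Finally, the smooth map $S^N$ takes a null set $A$ to a null set. If $P_0$ is absolutely continuous, then so is $\mu_0$, and $P^N(A)\le\mu_0(S^N(A))=0$. ∎

For $n\ge3$ we use a theorem of Ax [3]. It states that if $y_1,\dots,y_k$ are power series in one variable, linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

**Lemma 4.** *If $n\le N+1$, the $n$ coordinates of $\mathbf s^N(q)$ are algebraically independent over $\mathbb C$.*

*Proof.* Let $0=\kappa_0<\dots<\kappa_N$ be the eigenvalues of $\mathbf K$ relative to $\mathbf M$. Let $b_j$ be the value at $0$ of the corresponding normalized eigenfunction. By the tridiagonal structure, $b_j\ne0$. For the same reason, every $c_j$ in (3) is nonzero for $q>0$.

The numbers $\xi_j=\lambda_j/q$ are the solutions of
$$\sum_{l=0}^N\frac{b_l^2}{\xi-\kappa_l}=q .$$
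The left side has negative derivative between its poles and a simple zero at infinity. It is therefore an $(N+1)$-fold covering of the real projective line by itself. A circuit of that line permutes the branches $\xi_j$ cyclically, and $\xi_j(\infty)=\kappa_j$.

Suppose that $\sum a_j\lambda_j$ is constant. Then $\sum a_j\xi_j$ is a multiple of $1/q$. Continuing this identity through successive circuits and evaluating at $q=\infty$, we obtain
$$\sum_ja_j\kappa_{j+l}=0\quad\text{for all }l,$$
with indices taken modulo $N+1$. This circulant system is nonsingular, by the Eneström–Kakeya argument. Indeed, $\sum\kappa_j>0$, and if $\omega^{N+1}=1$ with $\omega\ne1$, then
$$(1-\omega)\sum_j\kappa_j\omega^j=\sum_{j=1}^N(\kappa_j-\kappa_{j-1})(\omega^j-1)$$
has negative real part. Hence all $a_j$ vanish.

The functions $\lambda_j$ and $c_j$ lie in an algebraic extension $\mathbb K$ of $\mathbb C(q)$. By Ax's theorem, the functions $x_j=e^{-\tau\lambda_j}$ are algebraically independent over $\mathbb K$. The polynomials $1-\sum_jc_jx_j^k$, $1\le k\le n$, have Jacobian matrix $(-kc_jx_j^{k-1})$, which has rank $n$ by Vandermonde's formula. They are therefore algebraically independent. ∎

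**Theorem 2.** *There is $N_0$, depending only on $\tau$ and $Q$, with the following property. Let $N\ge N_0$ and $3\le n\le N+1$. Then, for every $P_0$, every limiting estimator $P^N$ is supported in the zero set of a nonzero real analytic function on $Q$. In particular, $P^N$ is singular with respect to Lebesgue measure.*

*Proof.* By Lemma 3(ii), we may choose $N_0$ so that $W\circ S^N$ is defined and not identically zero on $Q$ for $N\ge N_0$. Put $\mu=\mu^N_{P^N}$ and $D=D_{\infty,\mu}$. If $D\circ S^N$ is not identically zero on $Q$, the conclusion follows from (2).

Otherwise, $D(q_2\mathbf s^N(q_1))=0$ for all $q_1,q_2$, by analyticity. Expanding in powers of $q_2$ shows that each homogeneous part of the Taylor series of $D$ vanishes on the curve $\mathbf s^N$. By Lemma 4, $D\equiv0$. Then $\chi^2(\mu)=\int D\,d\mu_0=0$, so $\mu=\mu_0$. Since $W$ vanishes on $\operatorname{supp}\mu_0$, the measure $P^N$ is supported in the zero set of $W\circ S^N$. ∎

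## 5 Propagation of Smallness

Singular measures can approximate $P_0$ arbitrarily well. To obtain a rate, we need a quantitative form of Lemma 4 that is uniform in $N$.

We use the two-constants theorem [13]: a holomorphic function bounded by $1$ on a domain, and by $e^{-\Lambda}$ on a part of its boundary, is bounded by $e^{-\omega\Lambda}$ at points where that part has harmonic measure $\omega$. We call the following consequence *continuation of smallness*. Suppose a function continues along a fixed finite chain of discs with modulus at most $1$, and is at most $e^{-\Lambda}$ on a fixed segment in the first disc. Then it is at most $e^{-c\Lambda}$ on any fixed compact subset of the last disc.

Let $R$ and $I$ be as in Lemma 2, and put $\gamma=\pi^2\tau$. The next lemma allows $q$ and $e^{-\gamma q}$ to be treated as independent variables.

**Lemma 5.** *There is $\Lambda_0$ such that the following holds for $\Lambda_0\le\Lambda\le N$. Let $\Phi(q,w)$ be holomorphic and bounded by $1$ for $R<|q|<N$, $|w|<1$. If $|\Phi(q,e^{-\gamma q})|\le e^{-\Lambda}$ on $I$, then*
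$$|\Phi(q,w)|\le\exp(-\Lambda^{1/4})\qquad\text{for }q\in I,\ |w|\le e^{-\gamma(R+1)}.$$

*Proof.* Put $L=\lceil\Lambda^{3/10}\rceil$ and $h=2\pi/\gamma$. The function $\Phi(q,e^{-\gamma q})$ is bounded by $1$ on the open disc with diameter $[R,N]$. The map
$$q\mapsto\frac1{q-R}-\frac1{N-R}$$
takes this disc onto the right half-plane, and takes $I$ onto a segment containing $[\frac12,\frac34]$. The points $R+1+iy$ with $|y|\le40hL$ have bounded images, with real parts at least $cL^{-2}$. By Hopf's lemma, the harmonic measure of $[\frac12,\frac34]$ in the slit half-plane is at least $cL^{-2}$ at these images. Consequently
$$|\Phi(q,e^{-\gamma q})|\le\exp(-c\Lambda^{2/5})\qquad\text{for }q=R+1+iy,\ |y|\le40hL.\tag{6}$$

Fix $w$ with $|w|=e^{-\gamma(R+1)}$. The solutions of $e^{-\gamma q}=w$ lie on the line $\operatorname{Re}q=R+1$, with spacing $h$. Choose $L$ consecutive solutions, the lowest being $q_*$ with $\operatorname{Im}q_*\in[20hL,20hL+h)$. Interpolate $\Phi(\cdot,w)$ at these points.

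On the disc $|q-q_*|\le hL$, the moduli of the Lagrange basis polynomials sum to at most $(4L)^{L-1}/(L-1)!\le C^L$. Hermite's formula on the circle $|q-q_*|=10hL$ bounds the interpolation error by $\frac{10}9(\frac29)^L$. By (6), for large $\Lambda$,
$$|\Phi(q,w)|\le C^Le^{-c\Lambda^{2/5}}+\tfrac{10}9\big(\tfrac29\big)^L\le e^{-L}\qquad\text{for }|q-q_*|\le hL.$$

In the variable $q/(hL)$, this disc contains the fixed disc of radius $\frac12$ about $20i$. Continuation of smallness in the fixed annulus $1<|q/(hL)|<40$ gives $|\Phi(q,w)|\le e^{-cL}$ on the whole circle $|q|=20hL$. Hadamard's three circles theorem on $R<|q|\le20hL$ then gives
$$|\Phi(q,w)|\le\exp(-cL/\log L)\le\exp(-\Lambda^{1/4})\qquad\text{for }q\in I.$$
The maximum principle in $w$ completes the proof. ∎

**Proposition 1.** *Let $I_0\subset(0,\infty)$ be a nondegenerate compact interval, and let $r_0>0$. There are $r_1,c,\Lambda_1>0$ such that the following holds whenever $\Lambda_1\le\Lambda\le N^{1/4}$. If $F$ is entire on $\mathbb C^n$, $|F|\le1$ on $|z|\le r_1$, and $|F(\mathbf s^N(q))|\le e^{-\Lambda}$ on $I_0$, then*
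$$\sup_{|z|\le r_0}|F(z)|\le\exp\big(-c\Lambda^{4^{-n-1}}\big).$$

*Proof.* For $\zeta=(\zeta_j)_{j=0}^J$ with $|\zeta_j|\le1$, define $\Psi(q,\zeta)\in\mathbb C^n$ by
$$\Psi_k(q,\zeta)=1-\sum_{j=0}^Jc_j(q)\big(\zeta_je^{-\tau\lambda_j(q)}\big)^k,\qquad1\le k\le n.$$
Call $\zeta$ *$A$-small* if $|F(\Psi(q,\zeta))|\le e^{-A}$ for all $q\in I$. Write $[w]=(w^{j^2})_{j=0}^J$, and multiply sequences termwise. By (5), all arguments of $F$ used below lie in a ball that does not depend on $N$ or $F$. We take $r_1$ much larger than both $r_0$ and the radius of that ball.

On $I_0$ we have $\Psi(q,[1])=\mathbf s^N(q)+O(e^{-c\sqrt N})$. Lemma 2(i) and continuation of smallness along the real axis show that $[1]$ is $c\Lambda$-small. Two operations produce further small sequences.

*Multiplication. If $\zeta$ is $A$-small with $\Lambda_0\le A\le N$, then $\zeta[w]$ is $A^{1/4}$-small for every $|w|\le1$.* To see this, apply Lemma 5 to
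$$\Phi(q,w)=F\bigg(\Big(1-\sum_{j\le J}c_j(q)\big(\zeta_jw^{j^2}e^{-\tau(\lambda_j(q)-\pi^2j^2q)}\big)^k\Big)_{k=1}^n\bigg).$$
The argument of $F$ is bounded by (5), and $\Phi(q,we^{-\gamma q})=F(\Psi(q,\zeta[w]))$.

For the second operation, let $\varsigma_i$ be the transposition of $i$ and $n$, where $0\le i<n$. Fix the corresponding chains from Lemma 2(ii). Choose $w_*\in(0,1)$ with $w_*\le e^{-\gamma|q|}$ on all of them. Call $\zeta$ *damped* if $|\zeta_j|\le w_*^{j^2}$ for all $j>n$.

*Permutation. If $\zeta$ is damped and $A$-small, then $\zeta\circ\varsigma_i$ is $cA$-small.* Indeed, by (5), $\Psi(\cdot,\zeta)$ stays bounded along the chain, and it returns as $\Psi(\cdot,\zeta\circ\varsigma_i)$. Continuation of smallness applies.

Both operations preserve damping. Let $\frac12<|t_i|<1$ for $0\le i<n$, and let $0<\delta\le2^{-n}w_*$. First multiply $[1]$ by the damped sequence $[\delta/(t_0\cdots t_{n-1})]$. Then, for each $i$ in turn, permute by $\varsigma_i$, multiply by $[t_i]$, and permute back. This uses $n+1$ multiplications, so the resulting sequence is $c\Lambda^{4^{-n-1}}$-small. With $v_i=t_i^{\,n^2-i^2}$, its entries are
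$$\zeta_i=\delta^{i^2}v_i\quad(i<n),\qquad\zeta_n=\frac{\delta^{n^2}}{v_0\cdots v_{n-1}},\qquad\zeta_j=\delta^{j^2}\quad(j>n).$$
Every $v$ with $\frac12<|v_i|<1$ arises in this way.

It remains to show that the points $\Psi(R+1,\zeta)$ fill a ball as $v$ varies. At $q=R+1$, put $x_j=\zeta_je^{-\tau\lambda_j}$. For $j\le n$, (4) shows that $|c_j|$ and $|x_j|\delta^{-j^2}$ are bounded above and below, uniformly in large $N$. Hence
$$v_i\frac{\partial\Psi_k}{\partial v_i}=-k\big(c_ix_i^k-c_nx_n^k\big)=-kc_ix_i^k\,(1+O(\delta)).$$
The terms in the determinant of this matrix have orders $\delta^{\sum_ik_ii^2}$, where $(k_i)$ runs over the permutations of $1,\dots,n$. By the rearrangement inequality, exactly one permutation minimizes the exponent. For a fixed small $\delta$, the determinant is therefore bounded away from zero, uniformly in $N$.

The maps $v\mapsto\Psi(R+1,\zeta)$ are holomorphic and uniformly bounded. By Cauchy's estimates and the inverse function theorem, each image contains a ball of fixed radius. On this ball, $|F|\le\exp(-c\Lambda^{4^{-n-1}})$. The three circles theorem on complex lines through its center extends the estimate, with a smaller $c$, to $|z|\le r_0$. ∎

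## 6 Rate of Convergence of the Finite Dimensional Approximations

In this section $n\ge3$, and we add one assumption.

**A4.** On some closed square $Q_*\subset Q$, the measure $P_0$ dominates a positive multiple of Lebesgue measure.

Any $P_0$ with a continuous density satisfies A4. We work on the event of Lemma 1(i), and constants in estimates that involve the data may depend on the realization. We first bound how well the Galerkin model can fit the true law.

**Lemma 6.** *For all large $N$ and all $P\in\mathcal P(Q)$,*
$$\chi(\mu^N_P)\ge\exp(-C\log N\log\log N).$$

*Proof.* By A4 and Lemma 3(ii), $\Delta_0=\int\Delta^2dP_0>0$.

Consider first the compact set of measures $P$ with $\int\Delta^2dP\le\Delta_0/2$. Suppose that $\chi(\mu^N_{P_N})\to0$ along a sequence in this set with $N\to\infty$. By Lemma 1(ii), the image under $S$ of any limit point has the same moments as $\mu_0$. By Lemma 3(i), that limit point is $P_0$, which is not in the set. So $\chi(\mu_P^N)\ge c$ on this set for large $N$.

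For all other $P$, Lemma 3(ii) gives
$$\int W^2\,d(\mu_P^N-\mu_0)\ge cN^{-4}.$$
Choose a compact convex set $K\subset\Sigma\times\mathbb R$ whose interior contains the projection of $S(Q)$ onto the first three coordinates. By the Bernstein–Walsh–Siciak theorem [15], a function analytic near $K$ can be approximated on $K$ within $Ce^{-cd}$ by polynomials of degree $d$. We may thus approximate $W^2$ within $N^{-5}$ by a polynomial of degree $d\le C\log N$.

This polynomial is bounded on a fixed cube, so the moduli of its coefficients sum to at most $C^d$. Lemma 1(ii) now gives $cN^{-4}\le C^dd!\,\chi(\mu_P^N)$, as required. ∎

**Lemma 7.** *Almost surely, for all large $N$, all $1\le m\le\infty$ and all $P\in\mathcal P(Q)$,*
$$\sup_{|z|\le r}|D_{m,\mu_P^N}(z)|\ge\exp\big(-(\log N)^{3/2}\big),$$
*where the supremum is over complex $z$.*

*Proof.* Write $D=D_{m,\mu_P^N}$. By Lemma 1(i),
$$\int D\,d\mu_0\ge\chi^2(\mu^N_P)-Cm^{-1/5}.$$
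In view of Lemma 6, this proves the claim unless $\log(m+1)\le C\log N\log\log N$.

In the remaining case we use the Gaussian decay beyond the range of the data, as in [12]. Put $b=1+\max_{i\le m}|Y_i|$, so that $b^2\le C\log N\log\log N$. We have
$$|D(z)+1|\le e^{Cb(1+|z|)+C|z|^2}\quad(z\in\mathbb C^n),\qquad|D(z)+1|\le e^{Cb(1+|z|)-c|z|^2}\quad(z\in\mathbb R^n).$$
Let $g(t)=D(t,0,\dots,0)$. For a large constant $C_1$, it follows that $|g(C_1b)|\ge\frac12$, and that $|g|\le e^{Cb^2}$ on $|t|\le2C_1b$. The three circles theorem with radii $1$, $C_1b$ and $2C_1b$ gives
$$\max_{|t|=1}|g(t)|\ge\exp\big(-Cb^2\log(2b)\big)\ge\exp\big(-C\log N(\log\log N)^2\big).$$
This implies the claim. ∎

**Theorem 3.** *Assume A1–A4, let $n\ge3$, and put $a=4^{n+2}$. With probability one there is $N_1$ such that the following holds for all $N\ge N_1$, all sample sizes $m$ and all finite sets of nodes. Every maximizer $\hat P^N_{m,M}$ gives zero mass to some open disc of radius $(\log N)^{-a}$ in $Q_*$, and*
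$$\rho(\hat P^N_{m,M},P_0)\ge c(\log N)^{-2a}.$$
*For all large $N$, every limiting estimator also omits such a disc, and*
$$c(\log N)^{-2a}\le\rho(P^N,P_0)\le C(\log N)^{-1/4}.$$

*Proof.* Let $P$ be one of these maximizers, with $m=\infty$ in the case of $P^N$. Put $D=D_{m,\mu_P^N}$ and $\delta=(\log N)^{-a}$. Suppose that every open disc of radius $\delta$ in $Q_*$ meets $\operatorname{supp}P$. By (2), every point of $Q_*$ is then within $3\delta$ of a zero of $D\circ S^N$ in $Q_*$.

On $Q_*$, the function $D\circ S^N$ differs by $O(e^{-c\sqrt N})$ from $D(q_2\Psi(q_1,[1]))$. By Lemmas 1(i) and 2(i), the latter is holomorphic and uniformly bounded on a fixed complex neighborhood of $Q_*$. Truncating its Chebyshev series gives a polynomial $p$ of degree at most $d$ with
$$|D\circ S^N-p|\le C\big(e^{-cd}+e^{-c\sqrt N}\big)\quad\text{on }Q_*.$$
Markov's inequality gives $|\nabla p|\le Cd^2\|p\|$, where $\|p\|=\max_{Q_*}|p|$. Comparing each point with a nearby zero of $D\circ S^N$, we obtain
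$$\|p\|\le Cd^2\delta\|p\|+C\big(e^{-cd}+e^{-c\sqrt N}\big).$$
Take $d=\lfloor c_1\delta^{-1/2}\rfloor$, with $c_1$ small enough that the first term is at most $\|p\|/2$. It follows that
$$|D\circ S^N|\le C\exp\big(-c(\log N)^{a/2}\big)\quad\text{on }Q_*.$$

Now fix a horizontal segment $I_0\times\{q_2\}\subset Q_*$. Apply Proposition 1, with $r_0=r/q_2$, to a small constant multiple of $z\mapsto D(q_2z)$. Since $(a/2)4^{-n-1}=2$, we get
$$\sup_{|z|\le r}|D(z)|\le C\exp\big(-c(\log N)^2\big).$$
This contradicts Lemma 7 once $N$ exceeds a threshold that does not depend on $m$, the nodes or $P$. Hence $P$ omits a disc of radius $\delta$ in $Q_*$.

By A4, the concentric disc of radius $\delta/2$ has $P_0$-mass at least $c\delta^2$. Its $(\delta/2)$-neighborhood has $P$-mass zero. Thus $\rho(P,P_0)\ge\min(\delta/2,c\delta^2)$, which proves the lower bounds.

The upper bound is an application of [11, Theorem 2 and Example 2]. That result states that if two probability measures on a bounded set have Gaussian convolutions at total variation distance $V$, then their quadratic Wasserstein distance satisfies $\mathcal W_2^2\le C/\log(1/V)$ as $V\to0$.

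The measure $P^N$ minimizes the Kullback–Leibler divergence of the true law of $X$ from the fitted law. By convexity and Lemma 2(iii), the competitor $P_0$ has divergence $O(N^{-4})$. So for some admissible input $u$, the conditional divergence for $P^N$ is $O(N^{-4})$. Pinsker's inequality gives $V=O(N^{-2})$ for the images of $\mu^N_{P^N}$ and $\mu_0$ under $T_u$. Since $T_u^{-1}$ is bounded, $S^N-S=O(N^{-2})$, and $S^{-1}$ is Lipschitz on $S(Q)$, we obtain $\mathcal W_2(P^N,P_0)\le C(\log N)^{-1/2}$. The inequality $\rho^2\le\mathcal W_2$ completes the proof. ∎

## 7 Discussion and Concluding Remarks

With two readings, the exact and approximate outputs both fill regions of the plane, and the likelihood compensates for the numerical error by a change of parameters. With three or more, they lie on different surfaces. A limiting estimator with a density would satisfy the optimality condition on the entire Galerkin surface, and hence, by Lemma 4, on all of $\mathbb R^n$. It would then fit the true law exactly, which Lemma 3 excludes. Theorem 3 is the quantitative form of this argument.

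These results are compatible with the convergence theorem of [1], in which the data are fixed. They show that second order accuracy of the solver gives no algebraic bound on the bias of the estimated distribution. Under A1–A4 with $n\ge3$, a Prohorov error of at most $\varepsilon$ on a mesh with $N\ge N_1$ requires $N\ge\exp(c\varepsilon^{-1/(2a)})$, regardless of the sample size.

Theorem 1 concerns only the large sample limit, and it does not imply that discarding readings helps at realistic sample sizes. The exponent $a$ is not claimed to be sharp. We have not evaluated the thresholds $N_0$ and $N_1$, so we draw no conclusion about the particular computations in [1]. The exact logarithmic rate remains open, as does the question of whether $P^N$ is always finitely supported when $n\ge3$.
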